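# The Price of Candidate Uncertainty in Runoff Elections

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the candidates are known, the winner of instant-runoff voting (IRV) among $m$ candidates can be elicited with $O(\log^2 m)$ bits per voter. We show that one unforeseen withdrawal raises this cost exponentially. Our results assume impartial culture and an electorate that is sufficiently large in terms of $m$. If one uniformly random candidate withdraws after elicitation ends, then every interactive protocol using $m^\beta$ bits per voter, for fixed $\beta<1-\pi/4$, names the IRV winner with probability tending to zero. The same holds if candidates are available independently with a fixed probability $p\in(0,1)$. The cause is an instability of the count: with high probability, almost every candidate is a spoiler. We also show that two rounds and $m^{1-\Omega(1)}$ bits per voter suffice, whereas one round requires $m^{1-o(1)}$. For plurality with runoff under independent availability, we determine the exact exponent: the cost is $m^{(1-p)/(2-p)+o(1)}$ bits per voter.

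## 1 Introduction

Groups often vote before they know which options will be open to them. An applicant accepts another offer, a project proves infeasible, or a politician leaves the race after the ballots are cast. The information collected must then be enough to decide an election whose candidate set was unknown when the questions were asked.

Oren, Filmus and Boutilier [2013] asked how much information this takes. Their results for top-$k$ ballots under impartial culture suggest that the uncertainty is cheap. Plurality needs prefixes of length only $O(\log m)$, and Borda needs long prefixes even when every candidate is available. They closed by asking whether any rule behaves in a way intermediate between these two, and whether several rounds of elicitation can reduce the burden.

We take up these questions for the two runoff rules in wide political use, plurality with runoff and instant-runoff voting (IRV). We allow arbitrary interactive protocols. With known candidates, both rules are almost as cheap as plurality, because the center can follow the count and ask only about the candidates who remain.

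We show that candidate uncertainty destroys this economy in large elections under impartial culture. The cost per voter rises from polylogarithmic to polynomial in $m$. For IRV, a single random withdrawal is enough. Removing one candidate perturbs the count slightly, the perturbation grows as eliminations proceed, and eventually the two counts have almost no survivors in common. Even so, the cost of both rules stays polynomially below that of full rankings, provided that two rounds are allowed.

## 2 The Model

There is a set $C$ of $m$ candidates and there are $n$ voters. Voter $i$ has a ranking $\pi_i$, in which candidate $c$ has position $\pi_i^{-1}(c)$. For $c\in R\subseteq C$, let $N_c(R)$ be the number of voters whose favorite member of $R$ is $c$.

Given an available set $A$, *IRV* starts from $R=A$ and repeatedly deletes the candidate with the smallest $N_c(R)$ until one remains. *Plurality with runoff* selects the two candidates with the largest $N_c(A)$ and elects the one whom a majority prefers. Ties have vanishing probability in our setting. A losing candidate is a *spoiler* if deleting it changes the winner.

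**Unavailable candidates.** The set $A$ is independent of the votes. In the *independent model*, each candidate is available independently with a fixed probability $p\in(0,1)$. In the *single-withdrawal model*, $A=C\setminus\{a\}$ for a uniformly random $a$.

**Elicitation protocols.** A center adaptively asks voters arbitrary yes/no questions about their rankings, and may use random coins. When it stops, $A$ is revealed and the center names a candidate. The *cost* is the expected number of answers divided by $n$. Computation is free. In a *one-round* protocol, the questions put to a voter depend only on the coins and on her own answers. Top-$k$ voting is an example, with cost $O(k\log m)$. In a second round, questions may also depend on all first-round answers.

**Probabilistic preference model.** We assume *impartial culture*: the rankings are independent and uniform. All our theorems assume $n\ge n_0(m)$, for a function $n_0$ that does not depend on the protocol and that we do not estimate. Asymptotic notation refers to $m\to\infty$, constants may depend on $p$, and logarithms are natural. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$, and *with overwhelming probability* if it is $1-m^{-\omega(1)}$.

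**Related work.** Conitzer and Sandholm [2005] gave protocols for known candidates that cost $O(\log m)$ for plurality with runoff and $O(\log^2m)$ for IRV. De Panafieu, Durand and Lang [2026] proved the latter optimal in the worst case. Unavailable candidates were studied by Lu and Boutilier [2010], and in combination with elicitation by Oren *et al.* [2013]. Filmus and Oren [2014] sharpened the top-$k$ analysis for scoring rules and extended it to Copeland. Other work treats particular query formats, including truncated IRV ballots [Tomlinson *et al.*, 2023], rankings of small subsets [Halpern *et al.*, 2024] and next-best queries [Shah and Yu, 2026]. Our lower bounds apply to all formats.

IRV is independent of clones [Tideman, 1987], which is often taken as protection against spoilers. McCune and Wilson [2023] examine its spoilers in three-candidate models and real elections. Gaussian limits of impartial culture are classical, and Durand *et al.* [2026] study the manipulability of IRV in the same large-electorate limit.

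Two of our steps adapt known ideas. Lemma 2 is in the spirit of Tukey's [1947] statistically equivalent blocks. Lemma 10 is an information bound of the kind used in distributed estimation [Braverman *et al.*, 2016].

**Our results.** Table 1 lists our bounds. The main one is the IRV lower bound (Theorem 9). It rests on Theorem 3, which says that even someone who knows every vote cannot prepare a short list that is likely to contain the winner.

| Voting rule | $A$ known in advance | $A$ revealed later, any number of rounds | $A$ revealed later, one round |
|---|---|---|---|
| IRV (both models) | $O(\log^2 m)$ | between $m^{1-\pi/4-o(1)}$ and $m^{1-\Omega(1)}$ | $m^{1+o(1)}$ |
| Plurality with runoff (independent model) | $O(\log m)$ | $m^{(1-p)/(2-p)+o(1)}$ | $m^{1+o(1)}$ |

Table 1: Bits per voter needed to find the winner w.h.p. under impartial culture, for $n\ge n_0(m)$. The bounds for known $A$ are due to Conitzer and Sandholm [2005].

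## 3 Plurality Scores in Large Elections

To compare counts on different available sets, we need the joint law of the scores on all subsets. Up to shifts that do not affect the count, different candidates turn out to have independent scores.

Give $v\in(0,1]$ the measure $dv/v$. Given $v$, let $V\subseteq C$ contain each candidate independently with probability $v$. For nonempty $R$, put $f_R(v,V)=\mathbf 1[R\subseteq V]$. Then
$$\langle f_R,f_{R'}\rangle=\int_0^1v^{|R\cup R'|}\,\frac{dv}{v}=\frac1{|R\cup R'|}.$$
A *noise* $W$ is a centered Gaussian process on this $L^2$ space with $\mathbb E[W(f)W(f')]=\langle f,f'\rangle$. Give each candidate an independent noise $W_c$, and set $Z_c(R)=W_c(f_R)$.

**Lemma 1.** *As $n\to\infty$, the variables $(N_c(R)-n/|R|)/\sqrt n$, for $c\in R\subseteq C$, converge jointly in distribution to*
$$G_c(R)=Z_c(R)-\frac1{|R|}\sum_{d\in R}Z_d(R).$$

*Proof.* By conditioning on a voter's favorite in $R\cup R'$, we see that she has favorite $c$ in $R$ and favorite $d$ in $R'$ with probability
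$$\frac1{|R\cup R'|}\left(\mathbf 1[c=d]+\frac{\mathbf 1[c\notin R']}{|R'|}+\frac{\mathbf 1[d\notin R]}{|R|}\right).$$
Sum this against $x_cy_d$, where $\sum_{c\in R}x_c=\sum_{d\in R'}y_d=0$. The last two terms vanish. What remains is the covariance of $\sum x_cZ_c(R)$ and $\sum y_dZ_d(R')$. The centered scores are such zero-sum combinations, so the central limit theorem applies. □

There are almost surely no ties in the limit, so the elimination orders for all available sets also converge jointly. We may therefore analyze counts that use the scores $Z_c(R)$. With overwhelming probability $M=|A|$ is within one percent of its mean, and we consider only such sets.

Let $A=R_M\supset\dots\supset R_1$ be the successive sets of survivors, with $|R_j|=j$. The *cutoff* at stage $j$ is $z_j=\min_{c\in R_j}Z_c(R_j)$. The *history* down to $r$ consists of $R_M,\dots,R_r$ and $z_M,\dots,z_{r+1}$.

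Along a fixed chain of sets, the covariance of $Z_c(R_j)$ and $Z_c(R_{j'})$ is $1/\max(j,j')$. Each set in the count is determined by earlier scores. Hence, given the past, the increments $Z_c(R_{j-1})-Z_c(R_j)$ are independent centered Gaussians of variance $\frac1{j-1}-\frac1j$.

A *ghost* is a further independent noise $W$ that takes no part in the count. We write $\Pr^*$ and $\mathbb E^*$ for probability and expectation over the ghost, with the history fixed. Define
$$X_j=W(f_{R_j}),\qquad E_r=\{X_j>z_j\text{ for all }r<j\le M\},\qquad q_r={\Pr}^*(E_r).$$
Thus $E_r$ says that the ghost would have survived until $r$ candidates remain. Primes denote the same objects for a second available set $A'$, with the same noises and the same ghost.

Call a history *regular* if two conditions hold at each of its stages. First, $q_j$ is within one percent of $j/M$ when $j\ge\log^3m$. Second, $1-q_j$ is within one percent of $1-j/M$ when $M-j\ge\log^3m$.

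**Lemma 2.** *Fix $A$ and $A'$.*

1. *Each history is regular with overwhelming probability, and $q_1\ge1/(m\log m)$ w.h.p.*
2. *Given the history of one count down to $r$, the noises of its $r$ survivors are independent with law $\Pr^*(\cdot\mid E_r)$.*
3. *With overwhelming probability, for all $r\le M$ and $s\le M'$, the number $\theta=\Pr^*(E'_s\mid E_r)$ satisfies*
$$|R_r\cap R'_s|\le2\theta r+\log^2m,\qquad |R_r\setminus R'_s|\ge(1-\theta)r/2-\log^2m.$$

*Proof.* The moment $\mathbb E[q_r^k]$ is the probability that $k$ independent ghosts all survive. Consider $M+k$ independent walks with the above increments, and delete the lowest at each stage. The moment equals the probability that $k$ specified walks are among the last $r+k$. By symmetry, this is $\prod_{i=1}^k\frac{r+i}{M+i}$. So $q_r$ is distributed as the $(r+1)$-st smallest of $M$ uniform variables. Chernoff bounds give regularity, and a union bound gives the claim about $q_1$.

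For a set $T$ of candidates, consider the *protected* count, which always deletes the lowest candidate outside $T$. Its history is independent of $(W_c)_{c\in T}$. By induction on the stages:

> $(*)$ We have $T\subseteq R_r$ exactly when every $W_c$, $c\in T$, lies in the event $E_r$ of the protected history. In that case the protected and true histories agree down to $r$.

Taking $|T|=r$ proves part 2.

For part 3, let $N=|R_r\cap R'_s|$ and fix $\theta_0$. Apply $(*)$ to both counts and sum over $k$-sets $T\subseteq A\cap A'$. With $q_r$ evaluated on the protected history, we get
$$\mathbb E\left[\binom Nk\mathbf 1[\theta\le\theta_0]\right]\le\theta_0^k\sum_T\mathbb E[q_r^k]=\theta_0^k\sum_T\Pr(T\subseteq R_r)\le\theta_0^k\binom rk.$$
Hence $\mathbb E[e^N\mathbf 1[\theta\le\theta_0]]\le(1+(e-1)\theta_0)^r$, as for a binomial variable. Markov's inequality and a union bound over $r$, $s$ and $\theta_0\in\{0,1/r,\dots,1\}$ give both inequalities. □

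We also use four standard facts about Gaussian vectors.

* **(G1)** Condition a standard Gaussian vector on a convex set. A $\sigma$-Lipschitz function then exceeds its conditional mean by $x\sigma$ with probability at most $e^{-x^2/2}$. This follows from Gaussian concentration and the contraction theorem of Caffarelli [2000].
* **(G2)** If $X$ is Gaussian and $S$ is convex, then $y\mapsto\Pr((X,y)\in S)$ is log-concave [Prékopa, 1973].
* **(G3)** With means and variances fixed, the probability that all coordinates exceed given thresholds does not decrease when covariances increase [Slepian, 1962].
* **(G4)** Let $X,X'$ be jointly Gaussian, and suppose that linear functions of $X$ and of $X'$ have correlation at most $\rho$. Hypercontractivity [Nelson, 1973] gives, for all sets $S,S'$ and all $a>0$,
$$\Pr(X\in S,\,X'\in S')\le\big(\Pr(X\in S)\Pr(X'\in S')\big)^{1/(1+\rho)},$$
$$\mathbb E\big[\Pr(X\in S\mid X')^{1+a}\big]\le\Pr(X\in S)^{(1+a)/(1+\rho^2a)}.$$

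For an interval of stages $I=(r,s]$, let $E^I=\{X_j>z_j\text{ for all }j\in I\}$. Both $E^I$ and $E_s$ are increasing in the ghost's independent increments, and their intersection is $E_r$. Harris's [1960] inequality gives
$${\Pr}^*(E^I)\le q_r/q_s.\tag{1}$$

## 4 Instant Runoff and Unavailable Candidates

We first show that the votes leave the IRV winner spread over polynomially many candidates.

**Theorem 3** (No short list)**.** *Assume impartial culture, $n\ge n_0(m)$, and either availability model. Fix $\beta<1-\pi/4$. Any list of at most $m^\beta$ candidates, chosen with knowledge of the votes but not of $A$, contains the IRV winner with probability $o(1)$.*

**Corollary 4** (Spoilers)**.** *Under impartial culture with $n\ge n_0(m)$, w.h.p. all but $o(m)$ candidates are IRV spoilers in the election on $C$.*

The corollary follows by listing only the winner on $C$ and applying Markov's inequality. Plurality behaves in the opposite way. By Lemma 1, a random withdrawal moves every $Z_c$ by $m^{-1+o(1)}$ w.h.p., while the leader's margin is $m^{-1/2+o(1)}$. So plurality has only $o(m)$ spoilers w.h.p.

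To prove Theorem 3, we compare two counts. Survivors often come close to elimination (Lemma 5), so a small disagreement between the counts creates a larger one (Lemma 6). The two sets of survivors then become almost disjoint (Lemma 8). At that point the scores are only partly correlated, and we can bound the probability of a common winner.

Define $u_m=o(1)$ by
$$\frac{\log(1/u_m)}{u_m}=\frac{\log m}4.$$
A *window* is an interval of stages $(t,s]$ with $t=\lfloor(1-u)s\rfloor$. An *ordinary* window has $u=1/2$ and $\log^4m\le s\le M$. The *initial* window has $u=u_m$ and $s=M$.

**Lemma 5** (Near misses)**.** *Fix a regular history, a window $(t,s]$, and $r\in[s/64,t]$. Let $\Delta=\min_{t<j\le s}(X_j-z_j)$. For all $y>0$,*
$${\Pr}^*(\Delta>y\mid E_r)\le e^{-\kappa y\sqrt s},$$
*where $\kappa\in(0,1]$ is an absolute constant for ordinary windows, and $\kappa=m^{-1/3-o(1)}$ for the initial window.*

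*Proof.* Let $S=E_s\cap E^{(r,t]}$, so that $E_r=S\cap\{\Delta>0\}$. Put $\psi(y)=\Pr^*(\Delta>y\mid S)$. By regularity, $\psi(0)\ge q_r/q_s\ge1/100$.

We first bound $\psi(0)$ away from $1$, by letting the ghost fail early in the window and then recover. Condition on $E_s$. All $X_j$ with $j\le s$ then have a common mean $\mu$, and (G1) applies to them.

Let $s'=\lfloor(1-u/4)s\rfloor$. By regularity, the ghost misses a cutoff in $(s',s]$ with probability at least $u/5$. So with probability at least $u/10$ it misses such a cutoff and also has
$$X_{s'}\ge\mu-\sqrt{2\log(10/u)/s'}.$$
The probability of $E^{(r,t]}$ given $X_t=x$ is nondecreasing in $x$, and its average is at least $1/100$. At $x=\mu+4/\sqrt t$ it is therefore at least $1/100-e^{-8}\ge1/200$. The increment $X_t-X_{s'}$ is independent of the past. Since $S\subseteq E_s$, we obtain $\psi(0)\le1-\alpha$, where
$$\alpha=\frac u{2000}\Pr\left(\mathcal N\Big(0,\frac1t-\frac1{s'}\Big)\ge\sqrt{\frac{2\log(10/u)}{s'}}+\frac4{\sqrt t}\right).$$
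For ordinary windows, $\alpha=\Omega(1)$. For the initial window, the variance is $(3/4+o(1))u/s$, so
$$\alpha=\exp\left(-\Big(\frac43+o(1)\Big)\frac{\log(1/u)}u\right)=m^{-1/3-o(1)}.$$

Now condition on the convex event $S$, and apply (G1) to $\Delta$ with $\sigma=1/\sqrt t$. Since $\psi(0)>e^{-8}$, the mean of $\Delta$ is at least $-4/\sqrt t$. Hence $\psi(-y_0)\ge1-\alpha/2$ for $y_0=(4+\sqrt{2\log(2/\alpha)})/\sqrt t$. This gives $\psi(0)/\psi(-y_0)\le e^{-\alpha/2}$. By (G2), $\psi$ is log-concave, so $\psi(y)/\psi(0)\le e^{-\alpha y/(2y_0)}$. This is the claimed bound. □

**Lemma 6** (Amplification)**.** *Fix two regular histories, a window $(t,s]$ of the first, and stages $s/64\le r\le t'\le\min(t,M')$. Let $D\subseteq R_t$ have size at least $\varepsilon s>0$. Suppose that $D$ is disjoint from $A'$, or that $2s\le M'$ and $D$ is disjoint from $R'_{2s}$. Then*
$$\max\big\{1-{\Pr}^*(E'_{t'}\mid E_r),\ 1-{\Pr}^*(E_t\mid E'_{t'})\big\}=\Omega\big((\kappa\sqrt\varepsilon)^{1.1}\big).$$

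*Proof.* We construct a component of the ghost's noise that only the first count sees. Let
$$\chi(v,V)=\mathbf 1[v\ge e^{-1/s}]\,\big(|V\cap D|-v|D|\big)\,(1-f_{R'_{2s}}).$$
Then $\|\chi\|^2\le|D|/s^2$, and for every nonempty $R$,
$$\langle\chi,f_R\rangle=|D\cap R|\int_{e^{-1/s}}^1(1-v)\big(v^{|R|}-v^{|R\cup R'_{2s}|}\big)\frac{dv}v\ \ge0.$$
If $D$ is disjoint from $A'$, omit the last factor of $\chi$ and the subtracted power in the integral.

This inner product vanishes for every $R=R'_j$, because $R'_j$ either contains $R'_{2s}$ or avoids $D$. For $R=R_j$ with $t<j\le s$, the substitution $v=e^{-x/s}$ shows that it is $\Omega(|D|/s^2)$.

So $g=W(\chi)/\|\chi\|$ is a standard Gaussian, and $X=X^0+gh$ with $g$ independent of $(X^0,X')$. The vector $h$ is nonnegative, and $h_j\ge y$ throughout the window for some $y=\Omega(\sqrt{\varepsilon/s})$.

Let $F=E_r\cap\{\Delta\le y\}$. By Lemma 5, $\Pr^*(F)=\eta q_r$ with $\eta=\Omega(\kappa\sqrt\varepsilon)$. If at least half of $F$ lies outside $E'_{t'}$, the first term of the maximum is at least $\eta/2$, and we are done.

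Otherwise $F'=F\cap E'_{t'}$ has probability at least $\eta q_r/2$. Lowering $g$ by $1$ maps $F'$ into $E'_{t'}\setminus E_t$. A change of variables and Hölder's inequality give
$${\Pr}^*(E'_{t'}\setminus E_t)\ge\mathbb E^*[\mathbf 1_{F'}e^{g-1/2}]\ge e^{-1/2}\,\frac{\Pr^*(F')^{1.1}}{\mathbb E^*[\mathbf 1_{E_r}e^{-10g}]^{0.1}}.$$
The expectation in the denominator equals $e^{50}\Pr^*(X-10h\in E_r)\le e^{50}q_r$. The right side is thus $\Omega(\eta^{1.1}q_r)$. Finally, $q_r=\Omega(q'_{t'})$ by regularity. □

Say that a covariance matrix indexed by stages has *kernel* $K$ if its entries are $K(\log(j/j'))/\sqrt{jj'}$. The matrices $1/\max(j,j')$ and $1/(j+j')$ have kernels
$$K_1(x)=e^{-|x|/2},\qquad K_2(x)=\frac1{2\cosh(x/2)}.$$
Their Fourier transforms are $\hat K_1(\xi)=1/(1/4+\xi^2)$ and $\hat K_2(\xi)=\pi/\cosh(\pi\xi)$. Since $\cosh(\pi\xi)\ge1+4\xi^2$,
$$\hat K_2\le\frac\pi4\hat K_1.\tag{2}$$
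This inequality is the source of the exponent in Theorem 3.

**Lemma 7** (Comparison)**.** *Let $K,J$ be even, continuous and integrable, with integrable Fourier transforms satisfying $0\le\hat J\le\rho\hat K$ for some $\rho<1$. Let $X,X'$ be jointly Gaussian, each with kernel $K$, and suppose their cross-covariances are entrywise at most those of kernel $J$. Then for all threshold vectors $z,z'$,*
$$\Pr(X>z,\ X'>z')\le\big(\Pr(X>z)\Pr(X'>z')\big)^{1/(1+\rho)}.$$

*Proof.* By Fourier inversion and Cauchy–Schwarz, replacing the cross-covariances by those of $J$ gives a valid covariance matrix, under which linear functions of the two vectors have correlation at most $\rho$. Apply (G3) and then (G4). □

**Lemma 8** (Separation)**.** *There is a constant $a_1$ with the following property. Put $I=(\log^4m,\ m/\log^{a_1}m]$, and let $(t,M]$ be the initial window. For fixed $A,A'$, with overwhelming probability, either $R_t\subseteq A'$ or*
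$$|R_j\cap R'_j|\le j/\log m\quad\text{for all }j\in I.\tag{3}$$

*Proof.* Assume that both histories are regular, that Lemma 2(3) holds for both orders of the two counts, and that $R_t\not\subseteq A'$. The rest of the argument is deterministic.

Call a power of two $s\le\min(M,M')/2$ *$\varepsilon$-split* if one of $R_{s/2}\setminus R'_{2s}$ and $R'_{s/2}\setminus R_{2s}$ has at least $\varepsilon s$ members.

*The first split.* Apply Lemma 6 to the initial window, with $D=R_t\setminus A'$ and $\varepsilon=1/M$. Take $t'$ to be the power of two in $(M/16,M/8]$, and $r=t'/4$. The resulting bound is $(m^{-5/6-o(1)})^{1.1}=m^{-11/12-o(1)}$. By Lemma 2(3), one of $R_{t'/4}\setminus R'_{t'}$ and $R'_{t'}\setminus R_t$ has at least $m^{1/12-o(1)}$ members. Since $4t'\le t$, either $t'/2$ or $2t'$ is $m^{-11/12-o(1)}$-split.

*Growth.* Suppose $s\ge\log^4m$ is $\varepsilon$-split. Exchanging the counts if necessary, apply Lemma 6 to the window $(s/2,s]$ with $r=s/32$. For every $t'\in[s/32,s/2]$, Lemma 2(3) gives
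$$\max\big\{|R_{s/32}\setminus R'_{t'}|,\ |R'_{t'}\setminus R_{s/2}|\big\}\ge\Omega(\varepsilon^{0.55}s)-\log^2m.\tag{4}$$
The choice $t'=s/8$ shows that $s/16$ or $s/4$ is $\Omega(\varepsilon^{0.55})$-split, provided that the term $\log^2m$ is negligible.

Now iterate. Within $O(\log\log m)$ steps, $\varepsilon$ reaches a positive constant, and it stays above a positive constant afterwards. The term $\log^2m$ is indeed negligible: $s\ge m/\log^{O(1)}m$ during the first steps, and $s\ge\log^4m$ during the later ones.

Each of the two sets in (4) has size at most $|R_{t'}\setminus R'_{t'}|=|R'_{t'}\setminus R_{t'}|$. Moreover, the intervals $[s/32,s/2]$ of consecutive steps leave no gaps. So there are constants $\varepsilon_0,a_0>0$ such that, with $j_0=\lfloor m/\log^{a_0}m\rfloor$,
$$|R_j\cup R'_j|\ge(1+\varepsilon_0)j\qquad\text{for }\log^4m\le j\le j_0.$$

*Decay of the overlap.* For $j,j'$ in this range and $x=\log(j/j')$, we now have
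$$\sqrt{jj'}\,\mathrm{Cov}(X_j,X'_{j'})=\frac{\sqrt{jj'}}{|R_j\cup R'_{j'}|}\le\min\left\{e^{-|x|/2},\ \frac{e^{|x|/2}}{1+\varepsilon_0}\right\}.$$
Let $w=\frac12\log(1+\varepsilon_0)$. For a small constant $\varepsilon_1>0$, the right side is at most
$$J(x)=K_1(x)-\varepsilon_1(1-|x|/w)_+^2.$$
The transform of $(1-|x|/w)_+^2$ is $4w(w\xi-\sin w\xi)/(w\xi)^3$, which lies between two positive multiples of $\hat K_1$. For $\varepsilon_1$ small enough, we therefore have $0\le\hat J\le\rho\hat K_1$ with a constant $\rho<1$.

Put $\delta=2/(1+\rho)-1>0$. For $\log^4m\le r<j_0$, apply Lemma 7 to the stages $(r,j_0]$ and use (1):
$${\Pr}^*(E'_r\mid E_r)\le\frac{O((r/j_0)^{1+\delta})}{q_r}=O\left(\frac m{j_0}\Big(\frac r{j_0}\Big)^\delta\right).$$
If $a_1$ is large enough, this is at most $1/\log^2m$ for all $r\in I$. Lemma 2(3) now gives (3). □

*Proof of Theorem 3.* The success probability of the best list is a function of the table of winners for all available sets. It therefore suffices to work in the Gaussian limit.

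Fix $\beta'>0$ with $\beta<\beta'<1-\pi/4$, and put $\tau=m^{-\beta'}$. For a noise $W$, let $Y=(Y_j)_{j\in I}$ with $Y_j=W(v^j)$. This vector has kernel $K_2$. It is independent of all the differences $X_j-Y_j$ and $X'_j-Y_j$, because $v^j$ is the conditional expectation of $f_R$ given $v$ whenever $|R|=j$.

Define $Q=\Pr^*(E^I\mid Y)$, a function of the history and of $Y$. For a regular history, (1) gives $\mathbb E^*[Q]\le m^{-1+o(1)}$.

Given all the noises, call an available set $A$ *typical* if:

* its history is regular and $q_1\ge1/(m\log m)$;
* $Q\le\tau$ when $Q$ is evaluated at the winner's noise;
* in the single-withdrawal model, the withdrawn candidate $a$ has $Z_a(C)\ge-(\log(1/u_m))^{1/4}/\sqrt m$.

*A random set is typical w.h.p.* Only the second condition needs proof. By (2), linear functions of $(X_j)_{j\in I}$ and of $Y$ have correlation at most $\sqrt{\pi/4}$. If the first condition holds, (G4) gives, for every fixed $\lambda>0$,
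$${\Pr}^*(Q>\tau\mid E_1)\le\frac{\mathbb E^*[Q^{1+\lambda}]}{\tau^\lambda q_1}\le m^{\lambda\left(\beta'-\frac{1-\pi/4}{1+\lambda\pi/4}\right)+o(1)}.$$
This is $o(1)$ for small $\lambda$. Lemma 2(2) transfers the bound to the winner.

*Typical sets separate.* Draw $A$ and $A'$ independently. We claim that the probability that both are typical and (3) fails is at most $m^{-1/4+o(1)}$. By Lemma 8, it is enough to consider the event $R_t\subseteq A'$.

In the independent model, $|A\setminus A'|=\Omega(m)$ with overwhelming probability. The initial window eliminates only $o(m)$ candidates, so then $R_t\not\subseteq A'$.

In the single-withdrawal model, write $A'=C\setminus\{a'\}$. Except with probability $1/m$, we have $a'\in A$, and $R_t\subseteq A'$ means that $a'$ is eliminated in the initial window. For $j$ in that window, regularity gives $\Pr^*(X_j\le z_j)\le1-q_t\le2u_m$, and so
$$z_j\le-(1-o(1))\sqrt{2\log(1/u_m)/m}.$$
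If $A'$ is typical, the walk $Z_{a'}(C),Z_{a'}(R_M),\dots,Z_{a'}(R_{t+1})$ must therefore fall by $(1-o(1))\sqrt{2\log(1/u_m)/m}$. Its increments have total variance $(1+o(1))u_m/m$. By the Gaussian maximal inequality, this has probability at most
$$\exp\big(-(1-o(1))\log(1/u_m)/u_m\big)=m^{-1/4+o(1)}.$$

*Separated counts rarely share a winner.* Fix regular histories satisfying (3). For $j,j'\in I$, we have $|R_j\cap R'_{j'}|\le\max(j,j')/\log m$. Hence
$$\mathrm{Cov}(X_j-Y_j,\ X'_{j'}-Y_{j'})=\frac1{|R_j\cup R'_{j'}|}-\frac1{j+j'}\le\frac2{\log m}\cdot\frac1{j+j'}.$$
Both $X-Y$ and $X'-Y$ have kernel $K_1-K_2$, whose transform is at least $\hat K_2/4$ by (2). Given $Y$, Lemma 7 thus applies with $\rho=8/\log m$. It yields
$$\begin{aligned}{\Pr}^*(E^I\cap E'^I,\ Q\le\tau,\ Q'\le\tau)&\le\mathbb E^*\big[(QQ')^{1-o(1)}\mathbf 1[Q,Q'\le\tau]\big]\\&\le\tau^{1-o(1)}\,\mathbb E^*\sqrt{QQ'}\ \le\ m^{-1-\beta'+o(1)}.\end{aligned}$$
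Apply $(*)$ to both counts with $T=\{c\}$, and sum over $c$. Since $\beta'<1/4$, we conclude that
$$\Pr(A\text{ and }A'\text{ are typical and have the same winner})\le m^{-\beta'+o(1)}.$$

Given the noises, let $\nu(c)$ be the probability over $A$ that $A$ is typical and $c$ wins. The last display bounds $\mathbb E\sum_c\nu(c)^2$. By Cauchy–Schwarz, a list of size at most $m^\beta$ succeeds with probability at most
$$o(1)+\Big(m^\beta\,\mathbb E\sum_c\nu(c)^2\Big)^{1/2}=o(1).\tag{5}$$
This proves the theorem. □

## 5 Elicitation and Instant Runoff

We now turn Theorem 3 into a lower bound on communication.

**Theorem 9** (Lower bound)**.** *Assume impartial culture, $n\ge n_0(m)$, and either availability model. For fixed $\beta<1-\pi/4$, every protocol of cost at most $m^\beta$ names the IRV winner with probability $o(1)$. For one-round protocols, this holds for every fixed $\beta<1$.*

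*Proof.* We show that the winner has an unusually high positional score, while a cheap protocol can detect high scores for only a few candidates.

Let $\phi:\{1,\dots,m\}\to[-B,B]$ have mean $0$ and variance $\sigma^2$ at a uniform position, and define
$$U_c=\frac1{\sqrt n}\sum_{i=1}^n\phi(\pi_i^{-1}(c)).$$
Let $\Pi$ consist of the protocol's coins and all the answers, and put $\bar U_c=\mathbb E[U_c\mid\Pi]$. Call $c$ *exposed* if $|\bar U_c|\ge1/\log m$.

**Lemma 10.** *Let $B=m^{o(1)}$, and let the protocol have cost at most $b$, where $b\ge1$. W.h.p., at most $b\,m^{o(1)}$ candidates are exposed, and $\mathrm{Var}(U_c\mid\Pi)\le\sigma^2+1/2$ for all $c$. For a one-round protocol, w.h.p. the exposed candidates lie in a set of size at most $b\,m^{o(1)}$ that depends only on the coins.*

*Proof.* Given $\Pi$, the rankings are still independent, because each answer constrains only one of them. Let $D_i$ be the relative entropy of the posterior of $\pi_i$ with respect to the uniform distribution. Then $\mathbb E\sum_iD_i$ is the mutual information between the votes and $\Pi$, which is at most $bn$.

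Fix $x\in\mathbb R^C$, and reveal a uniform ranking $\pi$ one candidate at a time, in decreasing order of $|x_c|$. Changing the position of the current candidate $c$ amounts to a swap with a later candidate. This changes $\sum_dx_d\phi(\pi^{-1}(d))$ by at most $4B|x_c|$. Hoeffding's lemma, applied to the resulting martingale, gives
$$\mathbb E\exp\Big(\sum_dx_d\phi(\pi^{-1}(d))\Big)\le e^{2B^2\|x\|^2}.$$
Put $\mu_{ic}=\mathbb E[\phi(\pi_i^{-1}(c))\mid\Pi]$. The variational formula for relative entropy yields $\sum_cx_c\mu_{ic}\le D_i+2B^2\|x\|^2$. Optimizing over $x$, we get $\sum_c\mu_{ic}^2\le8B^2D_i$.

For $i\ne i'$, conditional independence gives $\mathbb E[\mu_{ic}\mu_{i'c}]=\mathbb E[\phi(\pi_i^{-1}(c))\phi(\pi_{i'}^{-1}(c))]=0$. Therefore
$$\mathbb E\sum_c\bar U_c^2\le8B^2b,\tag{6}$$
and Markov's inequality bounds the number of exposed candidates.

Next, $\mathrm{Var}(U_c\mid\Pi)$ is at most $\mathbb E[\frac1n\sum_i\phi(\pi_i^{-1}(c))^2\mid\Pi]$. This quantity has mean $\sigma^2$ and variance at most $B^4/n$. Chebyshev's inequality and a union bound prove the second claim.

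In a one-round protocol, given the coins, $\bar U_c$ is a sum of independent centered terms bounded by $B/\sqrt n$. By (6), w.h.p. at most $b\,m^{o(1)}$ of these sums have variance above $1/\log^4m$. By Bernstein's inequality, w.h.p. none of the other candidates is exposed. □

We now choose $\phi$. Let $\mathcal J$ be a set of $\ell$ powers of two in $[\log^4m,\sqrt m]$, where $\ell\to\infty$. Let $p_j(i)$ be the probability that the candidate in position $i$ is the favorite in a uniformly random $j$-set containing it. Define
$$\phi(i)=\sum_{j\in\mathcal J}\frac{j^{3/2}}{j-1}\Big(p_j(i)-\frac1j\Big).\tag{7}$$
This function has mean zero, and we may take $B=O(\sqrt{\max\mathcal J})$.

**Lemma 11.** *For the weights (7), $\sigma^2=O(\ell)$. There is a constant $\delta_0>0$ such that, for $1\le r\le\min\mathcal J$, with probability at least $1-re^{-\Omega(\ell)}-o(1)$ every $c\in R_r$ has $U_c\ge\delta_0\ell$.*

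*Proof.* The statistic $U_c$ is a linear combination of centered plurality scores. By Lemma 1 it converges, jointly with those scores, to
$$\Lambda_c-\sum_{j\in\mathcal J}\frac{\sqrt j}{m-1}\sum_{d\ne c}\ \operatorname*{avg}_{R\ni c,d,\ |R|=j}Z_d(R),\qquad\text{where}\quad\Lambda_c=\sum_{j\in\mathcal J}\sqrt j\operatorname*{avg}_{R\ni c,\ |R|=j}Z_c(R).$$
The subtracted term has variance at most $\ell^2/(m-1)$, so w.h.p. it is $o(1)$ for all $c$. Also,
$$\mathrm{Var}(\Lambda_c)\le\sum_{j,j'\in\mathcal J}\frac{\sqrt{jj'}}{\max(j,j')}=O(\ell),$$
which proves the first claim.

Fix a regular history down to $r$ and a survivor $c$. Let $\Lambda$ be $\Lambda_c$ computed with the ghost's noise. By Lemma 2(2) and (G1), it suffices to show that $\mathbb E^*[\Lambda\mid E_r]=\Omega(\ell)$.

For $j\in\mathcal J$, put $h_i=\mathrm{Cov}(X_j,X_i)$. Then $h\ge0$, and $h_i\ge1/(2j)$ on the window $(j,2j]$. For $\lambda>0$, a Gaussian shift and Lemma 5 give
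$$\mathbb E^*\big[e^{-\lambda X_j-\lambda^2/(2j)}\mid E_j\big]=\frac{\Pr^*(X-\lambda h\in E_j)}{q_j}\le e^{-\kappa\lambda/\sqrt{2j}}.$$
Differentiating at $\lambda=0$ shows that $\mathbb E^*[X_j\mid E_j]\ge\kappa/\sqrt{2j}$. Given the past, the probability of meeting the remaining cutoffs is a nondecreasing function of $X_j$. So the same lower bound holds for $\mathbb E^*[X_j\mid E_r]$.

Finally, $1/|R\cup R_i|\ge1/(2\max(i,j))$ whenever $|R|=j$. Hence the centered Gaussian $g=\Lambda-\frac12\sum_{j\in\mathcal J}\sqrt j\,X_j$ has nonnegative covariance with every $X_i$. It follows that $\Pr^*(E_r\mid g)$ is nondecreasing in $g$, and so $\mathbb E^*[g\mid E_r]\ge0$. Thus $\mathbb E^*[\Lambda\mid E_r]\ge\kappa\ell/(2\sqrt2)$. □

To finish the proof of the theorem, we may assume $\beta>0$. Let $\mathcal J$ consist of the powers of two in $[\log^4m,\log^5m]$, so that $\ell\to\infty$ and $B=m^{o(1)}$.

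The exposed candidates form a list that is independent of $A$, and w.h.p. it has size at most $m^{\beta+o(1)}$. By Theorem 3, w.h.p. the winner is not exposed. For one-round protocols, this conclusion holds for all $\beta<1$: the exposed candidates lie in a set of size $o(m)$ fixed by the coins, and the winner is asymptotically uniform on $C$.

By Lemma 11 with $r=1$, up to an event of probability $o(1)$, a correct protocol outputs a candidate $c$ with $U_c-\bar U_c\ge\delta_0\ell-1$. The output is determined by $(\Pi,A)$, and $A$ is independent of the votes and of $\Pi$. Chebyshev's inequality given $(\Pi,A)$, with the variance bound of Lemma 10, shows that this has probability $O(1/\ell)+o(1)=o(1)$. □

The same statistic yields a protocol that is polynomially cheaper than full rankings.

**Theorem 12** (Upper bound)**.** *Assume impartial culture, $n\ge n_0(m)$, and either availability model. There is a two-round protocol of cost $m^{1-\Omega(1)}$ that names the IRV winner w.h.p.*

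*Proof.* Use (7) with the powers of two in $[m^{1/4},\sqrt m]$, so that $\ell=\Theta(\log m)$. Let $r=\lceil m^\eta\rceil$ for a small constant $\eta>0$. By Lemma 11, w.h.p. every member of $R_r$ has $U_c\ge\delta_0\ell$. In the limit, each $U_c$ is a centered Gaussian of variance $O(\ell)$. So for some constant $\eta'>0$, w.h.p. at most $m^{1-\eta'}$ candidates have $U_c\ge\delta_0\ell-2$.

In the first round, collect top-$k$ ballots with $k=\lceil(m/r)\log^2m\rceil$. For each $R$ with $|R|\ge r$, estimate $G_c(R)$ by counting only the ballots that list a member of $R$, subtracting the average count, and dividing by $\sqrt n$. A ballot lists no member of $R$ with probability at most $e^{-\log^2m}$, and this bounds the variance of each error. The errors converge to centered Gaussians. By a union bound over at most $m2^m$ of them, w.h.p. all are below $m^{-10}$.

These estimates determine every $U_c$ to within $1$. Let $L$ contain the candidates whose estimate is at least $\delta_0\ell-1$. W.h.p., $R_r\subseteq L$ and $|L|\le m^{1-\eta'}$. In the second round, ask every voter to rank $L$, giving up if $L$ exceeds this size.

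At each stage of the true count, the difference of any two scores has a fresh Gaussian component of variance at least $m^{-2}$. So w.h.p. all these differences, of which there are at most $m^3$, exceed $m^{-5}$ in absolute value. Once $A$ is revealed, the estimates reproduce the count down to $R_r$, and the rankings of $L$ complete it. The cost is $O((k+m^{1-\eta'})\log m)$. □

Under candidate uncertainty, then, the cost of IRV is polynomially separated both from that of plurality and from that of full rankings. The saving over full rankings requires a second round.

## 6 Elicitation and Plurality with Runoff

With a single elimination step, the same method gives matching exponents.

**Theorem 13.** *Assume impartial culture, $n\ge n_0(m)$, and the independent model. Let $\gamma=(1-p)/(2-p)$ and fix $\varepsilon>0$. For plurality with runoff:*

1. *some two-round protocol of cost at most $m^{\gamma+\varepsilon}$ names the winner w.h.p.;*
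2. *for large $m$, every protocol of cost at most $m^{\gamma-\varepsilon}$ errs with probability at least $1/100$, and so does every one-round protocol of cost at most $m^{1-\varepsilon}$.*

*Proof.* We may assume $\varepsilon<\gamma$. Put $\rho=1-\gamma=1/(2-p)$ and $\lambda=\sqrt{2\log m}$. Draw $A,A'$ independently. With overwhelming probability, both have size $(p+o(1))m$ and their union has size $(2p-p^2+o(1))m$.

Let $X_c$, $X'_c$ and $Y_c$ denote, respectively, $Z_c(A)$, $Z_c(A')$ and the average of $Z_c(R)$ over all sets of size $\lfloor pm\rfloor$, each scaled to variance $1$. Given $A,A'$, these Gaussian triples are independent across candidates. The correlation of $Y_c$ with each of $X_c,X'_c$ is $\sqrt\rho+o(1)$. The correlation of $X_c$ with $X'_c$ is $\rho+o(1)$.

The finalists on $A$ are determined by the variables $X_c$, which are independent of the residuals in the regressions of $Y_c$ on $X_c$. So w.h.p. both finalists satisfy
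$$X_c=(1+o(1))\lambda,\qquad Y_c=(\sqrt\rho+o(1))\lambda.\tag{8}$$

*Upper bound.* W.h.p., at most $m^{\gamma+o(1)}$ candidates satisfy the condition on $Y_c$, which does not involve $A$. So some list of this size, chosen without seeing $A$, contains both finalists w.h.p.

In the first round, collect top-$\lceil\log^2m\rceil$ ballots. As in Theorem 12, w.h.p. they give all normalized scores on sets of size at least $pm/2$ to within $m^{-10}$. The center can thus predict the finalists for every possible $A$, and its prediction is correct w.h.p. It chooses the list of size $\lfloor m^{\gamma+\varepsilon/2}\rfloor$ that is most likely, over $A$, to contain both predicted finalists. In the second round, the voters rank this list.

*Lower bound.* By the correlations above, a given candidate satisfies (8) for both $A$ and $A'$ with probability at most $m^{-\rho-2(1-\rho)+o(1)}$. Summing over candidates gives $m^{-\gamma+o(1)}$. As in (5), a list of size $m^{\gamma-\varepsilon/2}$ contains the winner with probability $o(1)$.

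Apply Lemma 10 with the Borda weights $\phi(i)=(m+1-2i)/(m-1)$, for which $B=1$ and $\sigma^2=1/3+o(1)$. As in Theorem 9, under either hypothesis of part 2, w.h.p. the winner $w$ is not exposed.

For $a,b\in A$, let $T_{ab}$ be the majority margin of $a$ over $b$, divided by $\sqrt n$. In the Gaussian limit, $T_{ab}$ has variance $1$, and its covariances with $U_a$ and $U_b$ are $1/3+o(1)$ and $-1/3+o(1)$.

The expected contribution of a voter to $(U_a,U_b,T_{ab})$, given her favorite in $A$, is the same for all favorites other than $a$ and $b$. The regression of this triple on the plurality scores in $A$ is therefore a bounded combination of $G_a(A)$ and $G_b(A)$. It has variance $O(1/m)$, and w.h.p. it is $o(1)$ for all pairs. So selecting the finalists does not affect the limiting law of the triple. Consequently, $U_w$ converges in distribution to
$$\zeta=\frac13|g|+\frac{\sqrt2}3g',$$
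where $g,g'$ are independent standard Gaussians. We may couple $\zeta$ so that $U_w-\zeta=o(1)$ w.h.p. Note that $\mathbb E[\zeta]>1/4$ and $\mathbb E[\zeta^2]=1/3$.

Let $c$ be the protocol's output and $\delta$ its error probability. Put $H=U_c-\bar U_c$ when the variance bound of Lemma 10 holds, and $H=0$ otherwise. Then $\mathbb E[H]=0$ and $\mathbb E[H^2]\le1$. Moreover, $H-\zeta=o(1)$ with probability at least $1-\delta-o(1)$. By Cauchy–Schwarz,
$$1/4<\mathbb E[\zeta-H]\le o(1)+2\sqrt{\delta+o(1)}.$$
Hence $\delta\ge1/64-o(1)$. □

As $p$ ranges over $(0,1)$, the exponent $\gamma$ takes every value in $(0,1/2)$. A single familiar rule thus exhibits a continuum of intermediate costs.

## 7 Conclusions

In large elections under impartial culture, the low communication cost of runoff rules depends on knowing the candidates in advance. With independent availability, both rules need polynomially many bits per voter, whatever questions are asked. For IRV, one random withdrawal has the same effect, and almost every candidate is a spoiler. In this setting, the two questions of Oren *et al.* [2013] with which we began have positive answers: intermediate rules exist, and a second round of elicitation can save a polynomial factor.

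Several problems remain. Our exponents for IRV do not match, and we do not know whether the true exponent is the same in the two availability models. Our proofs let $n$ grow first, so it is open whether polynomially many voters suffice. Finally, impartial culture makes every stage of the count close. It would be useful to know how much of the instability persists under Mallows distributions with dispersion near $1$.
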